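# BLIS at Any Depth: Uniform Bi-Lipschitz Bounds for Signals on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The BLIS module of Xu et al. (2023) represents a graph signal by alternating diffusion wavelets with a pair of ReLU activations. It is known to be bi-Lipschitz, but the known lower bound $(c/2)^m$ decays exponentially in the depth $m$. That bound also does not cover the sums over vertices that the classifier receives. We remove both limitations without changing the module. On every connected graph with generic edge weights, BLIS satisfies a lower bound independent of the depth at all Laplacian frequencies other than $1$ and $2$. The same bound holds after summing over the $n$ vertices, once $m\ge 20n^5$. No frequency is excluded for non-bipartite graphs that can be covered by disjoint edges and cycles, or for any connected graph on at least three vertices with generic self-loops. Examples show that neither exceptional frequency can be included in general, and that the summed coefficients may require depth linear in $n$.

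## 1 Introduction

In signal classification, one observes many functions on a single graph and must assign a label to each. A representation used for this purpose should keep distinct signals apart, and should do so stably. The geometric scattering transform (Gama et al., 2019; Gao et al., 2019; Zou and Lerman, 2020), a graph version of the construction of Mallat (2012), can fail to do so because it discards signs. Xu et al. (2023) therefore introduced the BLIS module, which keeps the positive and negative parts of every filter response, as does the concatenated ReLU of Shang et al. (2016). Their main theorem states that an $m$-layer module built from a frame with bounds $c,C$ multiplies squared distances by a factor between $(c/2)^m$ and $C^m$.

This leaves open whether the guarantee must deteriorate with depth. Single ReLU layers have been studied by Bruna et al. (2014), Puthawala et al. (2022), Xia and Zhou (2025), and Freeman and Haider (2025). The last of these works shows that $c/2$ is the exact constant for one layer of this type, so multiplying one-layer constants cannot give more. For infinitely wide Gaussian ReLU networks, Matzberger and Prochno (2026) find an optimal lower Lipschitz constant asymptotic to $3\pi/(2m)$, which still tends to zero.

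It also leaves open whether any guarantee survives aggregation, since BLIS-Net sums each coefficient over the vertices before classifying. Related results are negative. Sums of piecewise linear features are not injective on multisets (Amir et al., 2023), and standard sum-based message passing networks are not lower Lipschitz (Davidson and Dym, 2024). Sverdlov et al. (2024) obtain a bi-Lipschitz network by replacing sums with a sorting-based aggregation.

We answer both questions for diffusion wavelets. The distance between full BLIS representations decreases with depth, whereas the distance between aggregated representations increases, and the second never exceeds the first. Thus stability of the aggregated coefficients at one depth gives stability of the module at all depths. Our main task is to show that these sums determine the signal. We make three contributions.

1. We replace $(c/2)^m$ by a constant independent of $m$, on every connected graph with generic weights and away from two frequencies. The bound also holds after aggregation (Theorem 3.1).
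2. We give an algebraic criterion under which no frequency is excluded. It can be checked for a given unweighted graph, and it can be enforced by adding arbitrarily small self-loops (Theorem 3.2).
3. We show that the two exceptional frequencies are real obstructions, and that the depth needed for aggregation can grow linearly with $n$ (Propositions 3.1 and 3.2).

## 2 Background

### 2.1 Notation and Preliminaries

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ vertices and positive edge weights. It has no self-loops unless we say otherwise. We write $A$ for the weighted adjacency matrix, and set
$$d_v=\sum_uA_{vu},\qquad D=\operatorname{diag}(d_v),\qquad \operatorname{vol}=\sum_vd_v.$$
The eigenvalues of $L_N=I-D^{-1/2}AD^{-1/2}$ lie in $[0,2]$ and are called *frequencies*. Frequency $0$ is simple. Frequency $1$ occurs exactly when $\det A=0$. Frequency $2$ occurs exactly when $G$ is bipartite, and is then simple (Chung, 1997).

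A statement holds for *generic* weights if it holds for all positive weights outside the zero set of some nonzero polynomial. In particular, it then holds on an open dense set of full measure.

### 2.2 Diffusion Matrices

Let $T=I-L_N/2$, let $W=\operatorname{diag}(\mathbf w)$ be any positive diagonal matrix, and let $K=W^{-1}TW$. This matrix is self-adjoint for $\langle\mathbf x,\mathbf y\rangle_{\mathbf w}=\langle W\mathbf x,W\mathbf y\rangle_2$. Its eigenvectors with eigenvalue $1-\omega/2$ are said to have frequency $\omega$. The positive unit eigenvector of frequency $0$ is
$$\mathbf u_0=\operatorname{vol}^{-1/2}W^{-1}D^{1/2}\mathbf 1.$$
We let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with frequency $\omega\notin\{1,2\}$.

### 2.3 Graph Wavelets and Frame Properties

Fix integers $0=s_0<1=s_1<\dots<s_{J+1}=s$. Put $p_j(t)=t^{s_j}-t^{s_{j+1}}$ for $0\le j\le J$, and $p_{J+1}(t)=t^s$. We use the two filter banks $\{F_j\}_{j=0}^{J+1}$ of Xu et al. (2023):
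$$\mathcal W^{(1)}_J:\ F_j=p_j(K)^{1/2},\qquad\qquad \mathcal W^{(2)}_J:\ F_j=p_j(K).$$
By their Proposition 2.1, both satisfy
$$c\|\mathbf x\|_{\mathbf w}^2\le\sum_j\|F_j\mathbf x\|^2_{\mathbf w}\le\|\mathbf x\|^2_{\mathbf w}$$
for some $c>0$, with $c=1$ for $\mathcal W^{(1)}_J$.

When using $\mathcal W_J^{(1)}$, we assume that $s$ is even. This includes the dyadic scales $s=2^J$, $J\ge1$, used in BLIS-Net. For either family, the low-pass filter $\Phi=F_{J+1}$ is then a positive integer power of $K$. Our results concern both families unless one is specified.

### 2.4 The BLIS Module

Let $\sigma_1(\mathbf x)=\max(\mathbf x,0)$ and $\sigma_2(\mathbf x)=\max(-\mathbf x,0)$, entrywise. For a path $p=(j_1,k_1,\dots,j_m,k_m)$ with $0\le j_i\le J+1$ and $k_i\in\{1,2\}$, define
$$B[p](\mathbf x)=\sigma_{k_m}\big(F_{j_m}\cdots\sigma_{k_1}(F_{j_1}\mathbf x)\cdots\big).$$
The collection of these signals is $\mathbf B_m(\mathbf x)$, with norm given by $\|\mathbf B_m(\mathbf x)\|^2_{\mathbf w,2}=\sum_p\|B[p](\mathbf x)\|_{\mathbf w}^2$. For our filter banks, Theorem 3.2 of Xu et al. (2023) reads
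$$\Big(\frac c2\Big)^m\|\mathbf x-\mathbf y\|^2_{\mathbf w}\le\|\mathbf B_m(\mathbf x)-\mathbf B_m(\mathbf y)\|^2_{\mathbf w,2}\le\|\mathbf x-\mathbf y\|_{\mathbf w}^2.\tag{1}$$

The *aggregated coefficients* of depth $m$ form the vector
$$\overline{\mathbf B}_m(\mathbf x)=\big(\langle B[p](\mathbf x),\mathbf u_0\rangle_{\mathbf w}\big)_p.$$
BLIS-Net is implemented with $W=D^{-1/2}$. For this choice the entries are $\operatorname{vol}^{-1/2}\sum_vB[p](\mathbf x)(v)$, which is the output of its aggregation module up to a fixed factor.

## 3 BLIS at Arbitrary Depth

We begin with two obstructions to improving (1). They occur at the two frequencies removed by $\Pi$.

**Proposition 3.1.**

*(a) Let $G$ be bipartite, with any weights. Let $\mathbf x$ have frequency $2$, and let $\mathbf y=-\mathbf x$. For every $m\geq1$, we have $\overline{\mathbf B}_m(\mathbf x)=\overline{\mathbf B}_m(\mathbf y)$ and*
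$$\|\mathbf B_m(\mathbf x)-\mathbf B_m(\mathbf y)\|_{\mathbf w,2}^2=2^{-m}\|\mathbf x-\mathbf y\|_{\mathbf w}^2.$$

*(b) Suppose that $n\ge4$ and that two leaves of $G$ share a neighbor. Use $\mathcal W^{(2)}_J$, and let $\rho=\sum_jp_j(1/2)^2<1$. For almost all edge weights and every $m\geq1$, there are $\mathbf x\ne\mathbf y$ such that $\mathbf x-\mathbf y$ has frequency $1$, $\overline{\mathbf B}_m(\mathbf x)=\overline{\mathbf B}_m(\mathbf y)$, and*
$$\|\mathbf B_m(\mathbf x)-\mathbf B_m(\mathbf y)\|_{\mathbf w,2}^2=\rho^{m}\|\mathbf x-\mathbf y\|_{\mathbf w}^2.$$

The proof is in Appendix A. Part (a) shows that (1) is exact for $\mathcal W^{(1)}_J$ on every bipartite graph. Any improvement must therefore use more than the frame bounds.

### 3.1 The Uniform bi-Lipschitz Property

Our main result shows that, for generic weights, all other frequencies are stably preserved at every depth.

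**Theorem 3.1.** *Let $G$ be any connected graph. For generic edge weights, there is a constant $\kappa>0$, independent of $m$, such that for all $\mathbf x,\mathbf y\in\mathbb R^n$,*
$$\kappa\|\Pi(\mathbf x-\mathbf y)\|^2_{\mathbf w}\le\|\mathbf B_m(\mathbf x)-\mathbf B_m(\mathbf y)\|^2_{\mathbf w,2}\le\|\mathbf x-\mathbf y\|^2_{\mathbf w}\qquad(m\ge1),\tag{2}$$
$$\kappa\|\Pi(\mathbf x-\mathbf y)\|^2_{\mathbf w}\le\|\overline{\mathbf B}_m(\mathbf x)-\overline{\mathbf B}_m(\mathbf y)\|^2_{2}\le\|\mathbf x-\mathbf y\|^2_{\mathbf w}\qquad(m\ge20n^5).\tag{3}$$

Only the weights are generic here; the signals are arbitrary. The proof is in Appendix B.

As in dynamical sampling (Aldroubi et al., 2017) and its phaseless variants (Beinert and Hasannasab, 2021), we extract spectral information from the orbit $\Phi^t\mathbf x$. In our setting the sampling vector is unknown, since it is the indicator of the set on which a ReLU is active. We use a second ReLU, together with an irreducibility property of the characteristic polynomial, to remove this ambiguity.

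For a large class of graphs the projection disappears.

**Corollary 3.1.** *Suppose that $G$ is not bipartite and that $V$ can be covered by vertex-disjoint edges and cycles. For generic weights, (2) and (3) hold with $\Pi=I$.*

Indeed, split the even cycles of the cover into edges. Giving weight $1$ to the resulting cover and $0$ to all other edges yields $\det A\ne0$. Thus $\det A$ is a nonzero polynomial, and generically neither exceptional frequency occurs.

Such a cover exists if $G$ has a perfect matching or a Hamiltonian cycle. It also exists if $G$ is regular, since Hall's theorem then gives a permutation sending each vertex to a neighbor. Among graphs with such a cover, Proposition 3.1(a) makes the result an equivalence: for generic weights, BLIS is bi-Lipschitz uniformly in depth if and only if $G$ is not bipartite.

### 3.2 Graphs with Prescribed Weights

Edge weights are often fixed by the data. The next theorem applies in that situation. Let $\chi$ be the characteristic polynomial of $D^{-1}A$, and let $\mathbb F\subset\mathbb R$ be the field generated by the weights.

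**Theorem 3.2.** *Let $G$ be connected, with $n\ge3$. In each of the following cases, (2) and (3) hold with the identity in place of $\Pi$, for some $\kappa>0$ independent of $m$.*

*(a) The polynomial $\chi(t)/(t-1)$ is irreducible over $\mathbb F$. Self-loops are allowed.*

*(b) The edge weights are arbitrary, and self-loops with generic weights $(A_{vv})_{v\in V}$ are added.*

The proof is in Appendix C. The loops in (b) may be arbitrarily small.

For rational weights, (a) is a factorization test over $\mathbb Q$. For example, the unweighted graph with edges $12,13,23,24,35,45,46$ has
$$108\,\chi(t)=(t-1)(108t^5+108t^4-24t^3-36t^2-3t+1),$$
and the quintic is irreducible modulo $5$.

**Remark 3.1.** The constant $\kappa$ depends on the weighted graph and the filter bank, and we do not estimate its size. Dependence on the weights is unavoidable. If loops are added to a bipartite graph and their weights tend to zero, then Proposition 3.1(a) and continuity force $\kappa\to0$.

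### 3.3 Consequences for the BLIS-Net Architecture

After aggregation, BLIS-Net reduces the dimension with a linear embedding. This step can also be stable.

**Corollary 3.2.** *In the setting of Corollary 3.1 or Theorem 3.2, let $m\ge20n^5$. For almost every linear map $\Theta$ into $\mathbb R^{2n}$, the map $\Theta\overline{\mathbf B}_m$ is bi-Lipschitz on $\mathbb R^n$.*

Indeed, the differences $\overline{\mathbf B}_m(\mathbf x)-\overline{\mathbf B}_m(\mathbf y)$ lie in finitely many subspaces of dimension at most $2n$. Almost every $\Theta$ is injective, and hence bounded below, on each of them.

A restriction on the depth is necessary in (3), even when $\Pi=I$.

**Proposition 3.2.** *Use $\mathcal W^{(2)}_J$, with any weights. If the unweighted diameter of $G$ exceeds $2ms$, then $\overline{\mathbf B}_m$ is not injective.*

The proof is in Appendix D. On an odd cycle, injectivity therefore requires $m\ge(n-1)/(4s)$. Xu et al. (2023) found a similar diameter obstruction for the modulus-based scattering transform.

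## 4 Conclusion and Future Work

For generic weights, the exponential loss in the bi-Lipschitz theorem for BLIS is confined to two frequencies. All other components of a signal can be stably recovered at every depth, and from polynomial depth onward they can be recovered from the aggregated coefficients alone.

Several questions remain. The depth sufficient for aggregation is of order $n^5$, while our lower bound is linear in $n$. Useful estimates of $\kappa$ for particular graph families would be needed to draw conclusions about shallow networks. Finally, Proposition 3.1(b) concerns $\mathcal W^{(2)}_J$. We do not know whether frequency $1$ must be excluded from (2) for $\mathcal W_J^{(1)}$.

# Appendix

All proofs use the coordinates $f=\operatorname{vol}^{1/2}D^{-1/2}W\mathbf x$. This positive diagonal change of variables commutes with $\sigma_1$ and $\sigma_2$. In these coordinates,
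$$K=\tfrac12(I+Q),\qquad Q=D^{-1}A,\qquad \langle f,g\rangle=\sum_v\pi_vf(v)g(v),\qquad\pi_v=\frac{d_v}{\operatorname{vol}}.$$
The matrix $Q$ is stochastic and self-adjoint, and frequency $\omega$ corresponds to its eigenvalue $1-\omega$. Thus $\ker\Pi=\ker Q(I+Q)$. Aggregation becomes the mean $\pi(f)=\langle f,\mathbf 1\rangle$.

For $S\subseteq V$, write $\pi(S)=\pi(\mathbf 1_S)$ and $N_S=\operatorname{diag}(\mathbf 1_S)$. We denote the orthogonal projection onto a subspace $X$ by $\Pi_X$, and the projection onto the $\lambda$-eigenspace of $Q$ by $\Pi_\lambda$.

Let $U=\ker(Q^2-I)$. If $G$ is not bipartite, $U$ consists of the constants. Otherwise it has the orthonormal basis $\mathbf 1,\varepsilon$, where $\varepsilon=\pm1$ on the two sides.

Set $m_0=20n^5$. The matrix $\Phi$ preserves nonnegativity and means, so $\pi(\sigma_1\Phi B[p](f))=\pi(B[p](f))$. It follows that
$$\overline{\mathbf B}_m\text{ is a subvector of }\overline{\mathbf B}_{m+1}\qquad(m\ge1).\tag{4}$$
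Since $\pi(f)=\pi(\sigma_1\Phi f)-\pi(\sigma_2\Phi f)$, every $\overline{\mathbf B}_m(f)$ determines $\pi(f)$.

## A Proof of Proposition 3.1

(a) We have $F_0\varepsilon=\varepsilon$ and $\Phi\mathbf 1=\mathbf 1$, and each of these two vectors is annihilated by all the other filters.

Consider a pair $(\alpha\mathbf 1+\beta\varepsilon,\alpha\mathbf 1-\beta\varepsilon)$. Every filter other than $F_0$ gives the same output on its two members. The two branches through $F_0$ give pairs of the same form, with $(\alpha,\beta)$ replaced by $(|\beta|/2,\pm\beta/2)$. Hence each layer halves the total squared distance, and the two members of every pair have equal means. Starting with $\alpha=0$ proves the claim.

(b) Take the weights algebraically independent over $\mathbb Q$, which holds almost everywhere. Let $a,b$ be the two leaves, and set
$$f=\delta_a+\delta_b,\qquad u=\delta_a/d_a-\delta_b/d_b.$$
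Then $Qu=0$, $\pi(u)=0$, and $F_ju=p_j(1/2)u$.

Consider a product $L=F_{j_l}N_{S_{l-1}}\cdots N_{S_1}F_{j_1}$ in which every $S_i$ contains $a$ and $b$. Each factor preserves equality of the values at $a$ and $b$, so $(Lf)(a)=(Lf)(b)$. This value is a rational function of the weights, with rational coefficients.

Let the two leaf weights tend to zero. The common neighbor has a further neighbor, so $Qf\to0$ entrywise and $(Lf)(a)\to\prod_ip_{j_i}(1/2)>0$. The rational function is therefore nonzero, and so $(Lf)(a)\ne0$ for our weights.

Now compare $f$ with $f+\eta u$ for small $\eta>0$, and fix $j_1,\dots,j_m$. By induction, exactly one branch at each layer carries a nonzero difference. Indeed, on that branch the next preactivation of $f$ is some $\pm Lf$ as above, and the difference of preactivations is a small multiple of $u$. Since $Lf$ has a common nonzero value on the support of $u$, one activation passes this difference up to sign and the other annihilates it.

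The surviving difference at depth $m$ is $\pm\eta\prod_ip_{j_i}(1/2)u$, which has mean zero. Summing its squared norm over $j_1,\dots,j_m$ gives $\rho^m\|\eta u\|^2$. ∎

## B Proof of Theorem 3.1

We use three lemmas, proved in Appendices E, F and G. The first reduces stability at all depths to uniqueness at one depth.

**Lemma B.1.** *Let $\Gamma$ be a linear operator. Suppose that $\overline{\mathbf B}_{m_0}(f)=\overline{\mathbf B}_{m_0}(g)$ implies $\Gamma(f-g)=0$. Then (2) and (3) hold with $\Gamma$ in place of $\Pi$, for some $\kappa>0$.*

To state the second, let $\chi_0$ be an irreducible factor of $\chi$ over $\mathbb F$ that occurs once and satisfies $\chi_0(\pm1)\ne0$. Put
$$H=\ker\chi_0(Q),\qquad H_{\mathbb F}=H\cap\mathbb F^n,\qquad \mathbb K=\mathbb F[Q|_H]\cong\mathbb F[t]/(\chi_0),$$
$$h_S=\Pi_H\mathbf 1_S,\qquad M_S=\Pi_HN_S|_H.$$
The eigenvalues of $Q$ on $H$ are simple eigenvalues of $Q$, and $\mathbb K$ is a field of self-adjoint operators on $H$. By Bézout's identity, $\Pi_H$ is a polynomial in $Q$ over $\mathbb F$. Thus $h_S\in H_{\mathbb F}$, and the self-adjoint operator $M_S$ preserves $H_{\mathbb F}$.

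We record three consequences. The first two express the familiar link between irreducibility and controllability (cf. Godsil, 2012).

- **(F1)** $H_{\mathbb F}$ spans $H$ and is one-dimensional over $\mathbb K$. Indeed, $H$ is defined by equations over $\mathbb F$, so $\dim_{\mathbb F}H_{\mathbb F}=\dim_{\mathbb R}H=\deg\chi_0$.
- **(F2)** A nonzero $h\in H_{\mathbb F}$ is not orthogonal to any eigenvector $u\in H$ of $Q$. Otherwise $u$ would be orthogonal to $\mathbb Kh$, which spans $H$.
- **(F3)** Let $X$ lie in the ring generated by $\mathbb K$ and the operators $M_S$. If $Xu=0$ for one such eigenvector, then $X=0$. Indeed, for $h\in H_{\mathbb F}$, the vector $X^*h\in H_{\mathbb F}$ is orthogonal to $u$, and so vanishes by (F2).

Call a set $S$ *proper* if $\mathbf 1_S\notin U$. Call $H$ *rigid* if the following hold for all proper $S,S'$.

- **(R1)** $h_S\ne0$.
- **(R2)** $M_S$ does not commute with $Q|_H$.
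- **(R3)** If $R\in\mathbb K$ satisfies $Rh_{S'}=h_S$ and $RM_S=M_{S'}R$, then $R=I$.

**Lemma B.2.** *Let $G$ be connected, possibly with self-loops, and let $H$ be rigid. If $\overline{\mathbf B}_{m_0}(f)=\overline{\mathbf B}_{m_0}(g)$, then $\Pi_Hf=\Pi_Hg$.*

**Lemma B.3.** *Consider either of the following settings.*

*(I) There are no loops, the edge weights are algebraically independent over $\mathbb F_0=\mathbb Q$, and $\Lambda=\{0,1,-1\}$.*

*(II) Every vertex has a loop, the loop weights are algebraically independent over the field $\mathbb F_0$ generated by the other weights, and $\Lambda=\{1\}$.*

*Let $\chi_0$ be obtained from $\chi$ by removing all factors $t-\lambda$ with $\lambda\in\Lambda$. Then $\chi_0$ is either $1$ or irreducible over $\mathbb F$.*

**Proof of Theorem 3.1.** First suppose that the weights are algebraically independent, so that we may treat them as indeterminates. We will show that
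$$\overline{\mathbf B}_{m_0}(f)=\overline{\mathbf B}_{m_0}(g)\quad\Longrightarrow\quad\Pi(f-g)=0.\tag{5}$$
Take $\chi_0$ from Lemma B.3(I). Then
$$\mathbb R^n=H\oplus U\oplus\ker Q,\qquad \Pi f=\pi(f)\mathbf 1+\Pi_Hf.$$
The mean is always determined, so (5) holds if $H=0$. Otherwise, by Lemma B.2, it suffices to show that $H$ is rigid. In this case $G$ is not a star, because a star has spectrum in $\{0,\pm1\}$.

*Two algebraic observations.* Let $\mathcal O$ be the ring generated over $\mathbb Q$ by the weights and all $d_v^{-1}$. It contains the entries of $Q$. For $\xi\in\mathbb Z^n$, we claim that
$$\pi(\xi)\in\mathcal O\quad\Longrightarrow\quad\xi\in U.\tag{6}$$
Since $G$ is not a star, the linear form $\operatorname{vol}=2\sum_{uv\in E}A_{uv}$ divides no $d_v$. If $\pi(\xi)\in\mathcal O$, it must therefore divide
$$\sum_v\xi_vd_v=\sum_{uv\in E}(\xi_u+\xi_v)A_{uv}.$$
Hence $\xi_u+\xi_v$ has the same value $\gamma$ on every edge. This gives $Q\xi=\gamma\mathbf 1-\xi$ and $Q^2\xi=\xi$, proving (6).

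Next, $Q^2\Pi_H=Q^2-\Pi_U$, and the diagonal entries of $\Pi_U$ are $(\dim U)\pi_v$. Therefore
$$\operatorname{tr}\big(Q^2\Pi_H\operatorname{diag}(\xi)\big)=\sum_v\xi_v(Q^2)_{vv}-(\dim U)\pi(\xi).$$
By (6), for $\xi\in\mathbb Z^n$,
$$\operatorname{tr}\big(Q^2\Pi_H\operatorname{diag}(\xi)\big)=0\quad\Longrightarrow\quad\xi\in U.\tag{7}$$

*Condition (R1).* If $h_S=0$, then $\Pi_U\mathbf 1_S=Q^2\mathbf 1_S$ has entries in $\mathcal O$. The average of its values at the two ends of an edge is $\pi(S)$. By (6), $S$ is not proper.

*Condition (R3).* By (R1), $R\neq0$, so $R$ is invertible. It commutes with $Q$ and conjugates $M_S$ to $M_{S'}$. Hence $Q^2M_S$ and $Q^2M_{S'}$ have the same trace on $H$. By (7), $\mathbf 1_S-\mathbf 1_{S'}\in U$, so $h_S=h_{S'}$. Now $(R-I)h_S=0$, and $R=I$ because $\mathbb K$ is a field.

*Condition (R2) for bipartite $G$.* Suppose that $M_S$ commutes with $Q|_H$. Let $u_i$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$. The entrywise product $\varepsilon u_i$ lies in $H$ and has eigenvalue $-\lambda_i\ne\lambda_i$. Thus
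$$\operatorname{tr}\big(Q^2\Pi_H\operatorname{diag}(\varepsilon\mathbf 1_S)\big)=\sum_i\lambda_i^2\langle\varepsilon u_i,M_Su_i\rangle=0.$$
By (7), $\varepsilon\mathbf 1_S\in U$. Since $\varepsilon U=U$, the set $S$ is not proper.

*Condition (R2) for non-bipartite $G$.* Suppose that $S$ is proper and that $M_S$ commutes with $Q|_H$. Put $Z=Q\Pi_H=Q-\mathbf 1\pi^T$. Then
$$ZN_SZ^2=Z^2N_SZ.\tag{8}$$
With $Z=Q-\mathbf 1\pi^T$, this is an identity of rational functions, so it holds for all positive weights.

It also passes to every weighted subgraph $G'$ without isolated vertices, whether or not $G'$ is connected. To see this, let the weights of all other edges tend to zero. The entries of $Z$ remain bounded, and its rows indexed by $V(G')$ converge to those of the corresponding matrix $Z'$ of $G'$, padded with zeros. Since $Z'$ is self-adjoint for the inner product of $G'$, identity (8) gives $\langle u,N_Su'\rangle=0$ whenever $u,u'$ are eigenvectors of $Z'$ with distinct nonzero eigenvalues.

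Choose an edge $ab$ with $a\in S$ and $b\notin S$. There are two cases.

- Some edge is disjoint from $ab$. Let $G'$ consist of these two edges, with unit weights. Listing $a,b$ first, take $u=(1,-1,0,0)$ and $u'=(1,1,-1,-1)$. Their eigenvalues are $-1$ and $1$, but $\langle u,N_Su'\rangle=1/4$.
- Every edge meets $\{a,b\}$. Then an odd cycle of $G$ must be a triangle containing $a$ and $b$. Let $G'$ be this triangle, with weight $2$ on $ab$ and weight $1$ on the other edges. Take $u=(1,-1,0)$ and $u'=(1,1,-3)$. Their eigenvalues are $-2/3$ and $-1/3$, but $\langle u,N_Su'\rangle=3/8$.

Both cases are contradictions. Hence $H$ is rigid, and (5) holds for algebraically independent weights.

*Passing to generic weights.* The vector $\overline{\mathbf B}_{m_0}(f)$ is a semialgebraic function of $f$ and the weights. For $\mathcal W_J^{(1)}$, this uses that $F_j$ is the unique matrix with $F_j^2=p_j(K)$ for which $DF_j$ is symmetric positive semidefinite. The conclusion of (5) is equivalent to $Q(I+Q)(f-g)=0$.

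Projections of semialgebraic sets are semialgebraic, by the Tarski–Seidenberg theorem (Bochnak et al., 1998, Chapter 2). Thus the weights for which (5) fails form a semialgebraic set. It has measure zero, because it contains only algebraically dependent points. It therefore lies in the zero set of the product of the nonzero polynomials defining it, since any other point of it would be an interior point. Lemma B.1 completes the proof. ∎

## C Proof of Theorem 3.2

(a) Take $\chi_0=\chi/(t-1)$. This polynomial is irreducible of degree at least $2$, so it has no root in $\mathbb F$. Thus $H=\mathbf 1^\perp$, and $U$ consists of the constants. We check that $H$ is rigid.

Let $S$ be proper. Then $h_S=\mathbf 1_S-\pi(S)\mathbf 1\ne0$, which is (R1).

The space $H$ is the orthogonal sum of $\mathbb Rh_S$, the mean-zero signals supported in $S$, and the mean-zero signals supported in $V\setminus S$. On these subspaces $M_S$ acts as $1-\pi(S)$, $1$ and $0$, respectively. So $1-\pi(S)$ is its only eigenvalue in $(0,1)$, and this eigenvalue is simple. If $M_S$ commuted with $Q|_H$, then $h_S\in\mathbb F^n$ would be an eigenvector of $Q$. Its eigenvalue would be a root of $\chi_0$ in $\mathbb F$, which is impossible. This proves (R2).

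Let $R$ be as in (R3). Since $R$ conjugates $M_S$ to $M_{S'}$, we have $\pi(S)=\pi(S')$ and $Rh_S=\gamma h_{S'}$ for some real $\gamma$. Self-adjointness gives
$$\gamma\|h_{S'}\|^2=\langle Rh_S,h_{S'}\rangle=\langle h_S,Rh_{S'}\rangle=\|h_S\|^2.$$
Both squared norms equal $\pi(S)(1-\pi(S))$, so $\gamma=1$ and $R^2h_S=h_S$. Since $\mathbb K$ is a field, $R=\pm I$, and hence $M_S=M_{S'}$.

If $R=-I$, then $h_{S'}=-h_S$, so $S'=V\setminus S$. This gives $M_S=I-M_S$, contradicting the existence of a simple eigenvalue in dimension at least $2$. Thus (R3) holds.

By Lemma B.2, $\overline{\mathbf B}_{m_0}(f)$ determines $\Pi_Hf$. It also determines $\pi(f)$, so $\overline{\mathbf B}_{m_0}$ is injective. Apply Lemma B.1 with $\Gamma=I$.

(b) The field $\mathbb F_0$ generated by the original weights is countable, so almost all loop weights are algebraically independent over it. For these weights, Lemma B.3(II) and part (a) show that $\overline{\mathbf B}_{m_0}$ is injective. The semialgebraic argument at the end of Appendix B extends injectivity to generic loop weights. Apply Lemma B.1 again. ∎

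## D Proof of Proposition 3.2

Choose a vertex from which the distance function $r$ takes a value greater than $2ms$. The set $\{r\ge2ms\}$ has at least two vertices, so it supports a signal $h\neq0$ with $\pi(h)=0$.

Put $f(v)=\theta^{r(v)}$ for small $\theta>0$. For $i\le r(v)$,
$$(Q^if)(v)=\theta^{r(v)-i}\big(\gamma_{i,v}+O(\theta)\big),\qquad\gamma_{i,v}>0.$$
A product $L$ of $l\le m$ filters is a nonzero polynomial in $Q$ of degree at most $ls$. For sufficiently small $\theta$, each such $Lf$ therefore has a constant strict sign on $\{r\ge ls\}$, namely the sign of the leading coefficient. The same signs occur for $g=f+\eta h$ when $\eta>0$ is sufficiently small.

By induction on $l$, for every path $p$ of length $l\le m$ there is a matrix $L_p$ such that
$$B[p](f)=L_pf,\qquad B[p](g)=L_pg\qquad\text{on }\{r\ge ls\}.$$
Here $L_p$ is either zero or, up to sign, a product of $l$ filters. The induction step uses the constant signs and the fact that each filter has range at most $s$.

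Take $l=m$. Vertices with $r<ms$ are at distance more than $ms$ from the support of $h$. At these vertices, both $B[p](g)-B[p](f)$ and $L_ph$ vanish. Hence $B[p](g)-B[p](f)=\eta L_ph$ everywhere. This signal has mean zero, so $\overline{\mathbf B}_m(f)=\overline{\mathbf B}_m(g)$. ∎

## E Proof of Lemma B.1

We first use a comparison principle for piecewise linear functions, as in Sverdlov et al. (2024), and include the argument. Let
$$\alpha(f,g)=\|\overline{\mathbf B}_{m_0}(f)-\overline{\mathbf B}_{m_0}(g)\|_1,\qquad\beta(f,g)=\|\Gamma(f-g)\|.$$
Fix the signs of all preactivations of $f$ and $g$, and of all entries of the difference defining $\alpha$. These choices cover $\mathbb R^{2n}$ by finitely many closed polyhedral cones, on each of which $\alpha$ is linear.

Each cone has finitely many generators. Since $\alpha=0$ implies $\beta=0$, there is a $\gamma>0$ with $\alpha\ge\gamma\beta$ at all the generators. The function $\beta$ is sublinear, so this inequality holds everywhere. By equivalence of norms, there is a $\kappa>0$ with
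$$\|\overline{\mathbf B}_{m_0}(f)-\overline{\mathbf B}_{m_0}(g)\|_2^2\ge\kappa\|\Gamma(f-g)\|^2.$$
By (4), the same bound holds for every $m\ge m_0$.

Since $|\pi(h)|\le\|h\|$ for every signal $h$, we also have
$$\|\overline{\mathbf B}_m(f)-\overline{\mathbf B}_m(g)\|_2\le\|\mathbf B_m(f)-\mathbf B_m(g)\|\le\|f-g\|.$$
This proves (3), and it proves (2) for $m\ge m_0$. Finally, applying the upper bound in (1) to one layer shows that $\|\mathbf B_m(f)-\mathbf B_m(g)\|$ is nonincreasing in $m$. Hence (2) also holds for $m<m_0$. ∎

## F Proof of Lemma B.2

It suffices to treat nonnegative signals whose aggregated coefficients agree at all depths up to $m_0-1$. Indeed, by (4), that case applies to the pairs $\sigma_k\Phi f,\sigma_k\Phi g$ for $k=1,2$. Subtracting the two conclusions gives $\Pi_H\Phi f=\Pi_H\Phi g$, and $\Phi$ is invertible on $H$. We therefore assume $f,g\ge0$.

Write $\Psi=F_0$. For integers $t\ge1$,
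$$\Psi\Phi^t=\sum_{-1<\lambda<1}\psi_\lambda\phi_\lambda^t\,\Pi_\lambda,\tag{9}$$
where the sum runs over distinct eigenvalues of $Q$. The numbers $\psi_\lambda$ are positive, and the $\phi_\lambda$ are positive and distinct. In particular, $\Psi\Phi^t$ has kernel $U$ and range $U^\perp$.

For $1\le t\le16n^5$, $1\le\tau\le8n^3$ and $k\in\{1,2\}$, define
$$z_t=\Psi\Phi^tf,\qquad y_{k,t,\tau}=\Psi\Phi^\tau\sigma_k(z_t).$$
Define $z'_t$ and $y'_{k,t,\tau}$ in the same way from $g$.

On nonnegative signals, $\sigma_1\Phi=\Phi$. Thus $\pi(\sigma_1z_t)$ and $\pi(\sigma_1y_{k,t,\tau})$ are aggregated coefficients of depths $t+1$ and $t+\tau+2\le m_0-1$. Consequently,
$$\pi(\sigma_1z_t)=\pi(\sigma_1z'_t),\qquad\pi(\sigma_1y_{k,t,\tau})=\pi(\sigma_1y'_{k,t,\tau}).\tag{10}$$

**Step 1: Fixing the active sets.** By an *exponential sum* we mean a function $t\mapsto\sum_\lambda a_\lambda\phi_\lambda^t$ with real coefficients. A nonzero exponential sum has at most $n-1$ real zeros. This classical fact follows by dividing by one exponential, applying Rolle's theorem, and inducting on the number of terms.

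Along a finite interval of integers, such a sum switches between positive and nonpositive at most $n-1$ times. To see this, subtract a small positive multiple of one $\phi_\lambda^t$, which turns every switch into a strict sign change. Given $q$ exponential sums, the interval therefore splits into at most $qn$ subintervals on which none of them switches.

Divide the range of $\tau$ into $8n^2$ blocks of $n$ consecutive integers. Call a block *good for $t$* if the four sets
$$\{y_{k,t,\tau}>0\},\qquad\{y'_{k,t,\tau}>0\}\qquad(k=1,2)$$
are constant as $\tau$ runs through it. For fixed $t$, these sets are described by $4n$ exponential sums in $\tau$, so at most $4n^2$ blocks are not good. By averaging, some block $\mathcal J$ is good for at least $8n^5$ values of $t$. Fix $\tau_0\in\mathcal J$.

The range of $t$ splits into at most $2n^2$ intervals on which $\{z_t>0\}$ and $\{z'_t>0\}$ are constant. On each of them, the $4n$ entries of the signals $y_{k,t,\tau_0}$ and $y'_{k,t,\tau_0}$ are exponential sums in $t$. Subdividing again gives at most $8n^4$ intervals on which all six sets are constant at $\tau=\tau_0$.

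One of these intervals contains a set $\mathcal I$ of $n$ values of $t$ for which $\mathcal J$ is good. Hence the sets
$$S=\{z_t>0\},\quad S'=\{z'_t>0\},\quad S_k=\{y_{k,t,\tau}>0\},\quad S'_k=\{y'_{k,t,\tau}>0\}$$
do not depend on $(t,\tau)\in\mathcal I\times\mathcal J$.

**Step 2: Separating the eigenvalues.** On $\mathcal I\times\mathcal J$, we have $\sigma_1z_t=N_Sz_t$ and $\sigma_2z_t=-(I-N_S)z_t$, and similarly for the other signals. Substitute these expressions and (9) into (10). An exponential sum with $n$ zeros has all coefficients zero. Applying this in each variable gives, for all eigenvalues $\lambda,\mu\in(-1,1)$,
$$\langle\mathbf 1_S,\Pi_\lambda f\rangle=\langle\mathbf 1_{S'},\Pi_\lambda g\rangle,\tag{11}$$
$$\langle\mathbf 1_{S_1},\Pi_\mu N_S\Pi_\lambda f\rangle=\langle\mathbf 1_{S_1'},\Pi_\mu N_{S'}\Pi_\lambda g\rangle,\tag{12}$$
$$\langle\mathbf 1_{S_2},\Pi_\mu(I-N_S)\Pi_\lambda f\rangle=\langle\mathbf 1_{S_2'},\Pi_\mu(I-N_{S'})\Pi_\lambda g\rangle.\tag{13}$$

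**Step 3: The active sets are proper.** If $\Pi_Hf=\Pi_Hg=0$, there is nothing to prove. By symmetry, assume that $u=\Pi_{\lambda_0}f\ne0$ for some root $\lambda_0$ of $\chi_0$.

A nonzero $z\in U^\perp$ has mean zero, and so takes both signs. Each of $\mathbf 1_{\{z>0\}}$, $\sigma_1z$ and $\sigma_2z$ then has nonzero inner product with $z$, so none of them lies in $U$.

Apply this to $z_t\ne0$. It shows that $S$ is proper and that $y_{k,t,\tau}\ne0$. A second application shows that $S_1$ and $S_2$ are proper. By (R1) and (F2), $\langle\mathbf 1_S,u\rangle\ne0$, so (11) gives $\Pi_{\lambda_0}g\ne0$. The same argument now shows that $S'$, $S'_1$ and $S_2'$ are proper.

**Step 4: Comparing the signals.** By (R1) and (F1), there are $R,R_1,R_2\in\mathbb K$ such that
$$Rh_{S'}=h_S,\qquad R_kh_{S'_k}=h_{S_k}.$$
For a root $\lambda$ of $\chi_0$, equation (11) becomes
$$\langle h_{S'},R\Pi_\lambda f-\Pi_\lambda g\rangle=0.$$
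The second vector lies in the $\lambda$-eigenspace. By (F2),
$$\Pi_\lambda g=R\Pi_\lambda f\qquad\text{for every root }\lambda\text{ of }\chi_0.\tag{14}$$

Now take $\lambda=\lambda_0$ in (12). The same reasoning gives $R_1\Pi_\mu N_Su=\Pi_\mu N_{S'}Ru$ for every root $\mu$ of $\chi_0$. Summing over $\mu$, and treating (13) in the same way, we obtain
$$R_1M_Su=M_{S'}Ru,\qquad R_2(I-M_S)u=(I-M_{S'})Ru.$$
By (F3), these are identities of operators on $H$:
$$R_1M_S=M_{S'}R,\qquad R_2(I-M_S)=(I-M_{S'})R.$$
Adding them yields
$$(R_1-R_2)M_S=R-R_2.$$
If $R_1\ne R_2$, then $M_S$ belongs to the field $\mathbb K$ and commutes with $Q|_H$, contrary to (R2). Thus $R_1=R_2=R$, and $RM_S=M_{S'}R$. By (R3), $R=I$. Equation (14) now gives $\Pi_Hf=\Pi_Hg$. ∎

## G Proof of Lemma B.3

Treat the algebraically independent weights as indeterminates $\mathbf a$, so that $\mathbb F=\mathbb F_0(\mathbf a)$. Suppose that $\chi_0$ is reducible. Then $\chi=\chi_1\chi_2$, where each $\chi_i\in\mathbb F[t]$ is monic and has a root outside $\Lambda$.

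Let $V^*$ be the set of non-leaves in setting (I), and let $V^*=V$ in setting (II). In (I), the row of $Q$ at a leaf does not depend on the weights. So in both settings $\chi\prod_{v\in V^*}d_v$ lies in $\mathbb F_0[\mathbf a][t]$. Each $d_v$ has degree one in $\mathbf a$ and is therefore irreducible. Gauss's lemma and a comparison of leading coefficients give a partition $V^*=V_1\sqcup V_2$ with
$$\chi_i\prod_{v\in V_i}d_v\in\mathbb F_0[\mathbf a][t],\qquad i=1,2.\tag{15}$$
In particular, the factorization can be evaluated at every positive $\mathbf a$.

*Both parts are nonempty.* If $V_i=\emptyset$, the coefficients of $\chi_i$ are polynomials in $\mathbf a$. They are bounded on the positive orthant, because all roots lie in $[-1,1]$, and so they are constant. Each root of $\chi_i$ is then an eigenvalue of $Q$ for all positive $\mathbf a$.

In setting (I), choose a minimal edge cover, which is a spanning union of disjoint stars, and let all other weights tend to zero. In setting (II), let the loop weights tend to infinity, so that $Q\to I$. In both cases the limiting spectrum lies in $\Lambda$. Thus all roots of $\chi_i$ lie in $\Lambda$, a contradiction.

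*A change of variables.* The set $V^*$ induces a connected subgraph, so there is an edge $v_1v_2$ with $v_i\in V_i$. For $i=1,2$, choose an indeterminate weight at $v_i$ other than $A_{v_1v_2}$. It occurs in $d_{v_i}$ and not in $d_{v_{3-i}}$. We may therefore replace these two indeterminates by $X=d_{v_1}$ and $Y=d_{v_2}$. Let $\mathbb F_1$ be the field generated over $\mathbb F_0$ by the remaining indeterminates. It contains $A_{v_1v_2}$.

Every other $d_v$ is affine in $X,Y$, and its constant term in $\mathbb F_1$ is nonzero. This is clear in (II). In (I), a zero constant term would give a nontrivial rational linear relation among $d_v,d_{v_1},d_{v_2}$. However, $\sum_u\xi_ud_u=0$ forces $\xi$ to take opposite values at the ends of each edge. A nontrivial relation therefore exists only for bipartite $G$, and it involves every vertex. A bipartite graph with two adjacent non-leaves has at least four vertices, so no relation among three degrees exists.

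*A coefficient of the trace.* All degrees other than $X$ and $Y$ are thus units in $\mathbb F_1[[X,Y]]$. We may expand the entries of $Q$ and the coefficients of $\chi_1,\chi_2$ in $\mathbb F_1[[X,Y]][X^{-1},Y^{-1}]$.

The sum of the squares of the roots of a monic polynomial is a polynomial in its coefficients. By (15), this sum has no negative power of $Y$ for $\chi_1$, and no negative power of $X$ for $\chi_2$. Hence the coefficient of $X^{-1}Y^{-1}$ in $\operatorname{tr}Q^2$ is zero. On the other hand,
$$\operatorname{tr}Q^2=\sum_{u,v}\frac{A_{uv}^2}{d_ud_v},$$
and only the two terms with $\{u,v\}=\{v_1,v_2\}$ contribute to that coefficient. It therefore equals $2A_{v_1v_2}^2\ne0$, a contradiction. ∎
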